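# CUBE-ROOT ADAGRAD: NEAR-OPTIMAL ADAPTIVITY FOR CONVEX OVER-THE-AIR FEDERATED LEARNING WITH MANY CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analog over-the-air (A-OTA) aggregation lets many clients upload their gradients at once. Over a perfect link, AdaGrad has error of order $\|\boldsymbol G\|_1/\sqrt T$ after $T$ rounds, where $\boldsymbol G$ lists the root-mean-square gradient size of each coordinate. We determine what becomes of this guarantee over the air. Our model has Gaussian receiver noise, nonnegative finite-variance fading unknown to the clients, an average power budget, and an error-free downlink. For time-varying convex losses on a cube, total signal-to-noise ratio $\rho\ge1/T$, and at least $\max\{4,\sqrt T\}$ clients, the minimax average regret over all interactive codes is of order

$$\frac{\|\boldsymbol G\|_1}{\sqrt T}+\min_{S}\Big\{\frac{\|\boldsymbol G_S\|_{2/3}}{\sqrt{\rho T}}+\|\boldsymbol G_{S^c}\|_1\Big\},$$

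where $S$ ranges over sets of coordinates. We attain this rate up to logarithmic factors, given only a loose range for $\|\boldsymbol G\|_1$. The clients divide their gradients by the cube root of an accumulator that is learned through the same channel. Adaptivity at the server alone is not enough. For $G_j=j^{-3/2}$, fixed $\rho$, and dimension between $\rho T$ and a polynomial in $T$, every server fed with uncoded gradients has worst-case error $\Omega(T^{-1/6})$, whereas our method has error $\tilde O(T^{-1/2})$.

***Index Terms*—** Over-the-air computing, federated learning, adaptive gradient methods, precoding, minimax lower bounds.

## 1. INTRODUCTION

Federated learning (FL) trains a common model on data that remain with the clients [1]. In a wireless network, its main cost is the uplink. Analog over-the-air (A-OTA) aggregation reduces this cost by letting all clients transmit together, so that the channel adds their gradients [2–5]. The server then works with a sum distorted by fading and receiver noise.

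Adaptive methods such as AdaGrad [6, 7] exploit the fact that gradient coordinates often have very different sizes. Their error bounds depend on the sum of these sizes, which can stay bounded as the dimension grows. Wang, Chen, Yang and Quek [8] brought AdaGrad to A-OTA FL and asked whether its benefit persists when the aggregate is noisy. Later work treated Adam and heavy-tailed interference [9]. In both papers the adaptive rule runs at the server, after noise of the same strength has been added to every coordinate. Their bounds accordingly grow with the dimension.

The fundamental limits of over-the-air optimization were studied in [10, 11]. Those results concern worst-case Euclidean bounds and encoders that see only the current gradient estimate. They do not distinguish large coordinates from small ones, so they do not measure the value of adaptivity. This leaves the following question: *what is the best AdaGrad-type guarantee that any scheme can deliver over the air, and can it be reached without knowing the gradient sizes?*

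We answer this question for convex losses, under an average power budget and with an error-free downlink. There are three results.

- **An algorithm.** Theorem 1 gives a guarantee governed by a truncated $\ell_{2/3}$ quasi-norm of the gradient sizes. It holds for any number of clients and any compact convex domain. The algorithm uses no channel estimates and no digital uplink, and the dimension enters only through a logarithm.
- **A converse.** On a cube with at least $\max\{4,\sqrt T\}$ clients, no interactive code improves this regret by more than logarithmic and fading-dependent factors (Theorem 2 and Corollary 1). The channel term is forced already by fixed linear losses.
- **Two separations.** On high-dimensional power-law instances with many clients, a polynomial factor in $T$ is lost if the clients send uncoded gradients. Such a factor is also lost, for sufficiently fast decay and an unknown order of the coordinates, if each client adapts only to its own gradients (Theorem 3).

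When the gradient sizes are known, the exponent $2/3$ comes from a short allocation calculation, and it is not new. Asi et al. [12] obtained it for differentially private AdaGrad, with scales that are known or estimated in a preliminary phase. Chen, Kairouz and Özgür [13] obtained related fractional norms for two-round distribution estimation under communication limits. Our contributions are to learn the allocation online, through the channel, for arbitrary loss sequences, and to prove a converse for encoders with memory and feedback. One step of that converse is in the spirit of Gaussian multiterminal source coding bounds [14].

## 2. SYSTEM MODEL

One server and $N$ clients interact for $T$ rounds. In round $t$ the server broadcasts a model $\boldsymbol w_t$ in a set $\mathcal W\subset\mathbb R^d$. Client $n$ has a loss $f_{t,n}$ and computes a subgradient $\boldsymbol g_{t,n}\in\partial f_{t,n}(\boldsymbol w_t)$. We call the collection of losses the *environment*. It may be random, and it is drawn in advance, independently of the channel. With $f_t=\frac1N\sum_nf_{t,n}$, the average regret is

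$$R_T=\frac1T\,\mathbb E\Big[\sum_{t=1}^Tf_t(\boldsymbol w_t)-\min_{\boldsymbol w\in\mathcal W}\sum_{t=1}^Tf_t(\boldsymbol w)\Big].\tag{1}$$

The usual FL problem has fixed losses, so that $f_t=f$. For convex $f$ with minimum $f^*$, the average iterate then satisfies $\mathbb E[f(\bar{\boldsymbol w})-f^*]\le R_T$.

The uplink is that of [4, 8]. Client $n$ modulates a vector $\boldsymbol x_{t,n}$ onto common orthonormal waveforms, and the server obtains

$$\boldsymbol y_t=\frac1N\sum_{n=1}^Nh_{t,n}\boldsymbol x_{t,n}+\boldsymbol\xi_t.\tag{2}$$

The gains $h_{t,n}\ge0$ are i.i.d. across clients and rounds, with mean $\mu_{\rm c}>0$ and variance $\sigma_{\rm c}^2<\infty$. The noise entries are i.i.d. $\mathcal N(0,\sigma_{\rm n}^2)$ and independent of the gains. The power budget is

$$\frac1{NT}\sum_{t,n}\mathbb E\|\boldsymbol x_{t,n}\|_2^2\le P.\tag{3}$$

We write

$$\rho=\frac{\mu_{\rm c}^2P}{\sigma_{\rm n}^2},\qquad B=\rho T,\qquad\kappa=1+\frac{\sigma_{\rm c}^2}{\mu_{\rm c}^2},$$

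and assume $B\ge1$. Here $\rho$ is the signal-to-noise ratio summed over all waveforms. After rescaling the signals, we take $\mu_{\rm c}=\sigma_{\rm n}=1$. Then $\mathbb Eh_{t,n}^2=\kappa$ and $P=\rho$.

A *protocol* may use any finite number of waveforms. The signal $\boldsymbol x_{t,n}$ may be any function of client $n$'s losses up to round $t$, private and shared randomness, and all earlier channel outputs and gains. The server may use the shared randomness and all earlier outputs and gains. Thus nonlinear codes, local training, client memory and unlimited feedback are allowed. Only the current gains are hidden from the transmitters.

## 3. CUBE-ROOT ADAGRAD OVER THE AIR

Suppose coordinate $j$ has known size $G_j$ and is sent with gain $a_j$. It then uses energy $a_j^2TG_j^2$, and the receiver noise adds about $\sqrt T/a_j$ to the cumulative regret. The best trade-off is $a_j\propto(TG_j^2)^{-1/3}$, the inverse cube root of an AdaGrad accumulator.

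The difficulty is that this accumulator is an average over the network, which no party observes. Moreover, a quiet coordinate receives a high gain and may later become large. Our method, *cube-root AdaGrad (CRAG)*, handles both problems with one threshold $c^j$ per coordinate and one energy price $\lambda$. Superscripts denote coordinates.

CRAG takes a loose range $0<\gamma\le\Gamma$ for the overall gradient size and sets

$$L=\Big\lceil\log_2\frac{8\kappa dT^2B\Gamma}{\gamma}\Big\rceil,\quad\theta=2\sqrt{TL},\quad b=\frac B{26L},\quad A^2=\min\Big\{\frac{b^2}{\theta^2},\frac b{2\kappa}\Big\}.\tag{4}$$

Training is divided into epochs $k=0,\dots,L-1$, with prices $\lambda_k=8^k\gamma/b$. Each round has four steps.

*1) Local Precoding:* A client with subgradient $\boldsymbol g$ computes

$$m^j=\max\{c^j,|g^j|\},\qquad\phi^j=\frac{g^j}{\sqrt{\lambda m^j}},\qquad z^j=\frac{(g^j)^2}{\sqrt{\lambda(m^j)^3}}.\tag{5}$$

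The map $g^j\mapsto\phi^j$ is linear below the threshold and grows as a square root above it. The entry $z^j$ reports the size of the coordinate and satisfies $0\le z^j\le|\phi^j|$.

*2) Analog Aggregation:* Let $\chi=\mathbf 1\{\|\boldsymbol\phi\|_2\le A\}$ and $e=\min\{\|\boldsymbol\phi\|_2^2,A^2\}$. The client transmits

$$\boldsymbol x=(\chi\boldsymbol\phi,\ \chi\boldsymbol z,\ e/A)\in\mathbb R^{2d+1}.\tag{6}$$

We write the corresponding blocks of the received vector as $\boldsymbol y_t=(\boldsymbol r_t,\boldsymbol q_t,q_t^0)$.

*3) Global Model Update:* The server ignores coordinates whose threshold is still at its initial value $\lambda/T$. It forms

$$\hat g_t^j=s_t^jr_t^j,\qquad s_t^j=\sqrt{\lambda c^j}\,\mathbf 1\{c^j>\lambda/T\},\qquad v_t^j=v_{t-1}^j+(\hat g_t^j)^2,\tag{7}$$

and takes the step

$$\boldsymbol w_{t+1}\in\arg\min_{\boldsymbol w\in\mathcal W}\Big\{\hat{\boldsymbol g}_t^\top\boldsymbol w+\frac1{4D}\sum_j\sqrt{v_t^j}\,(w^j-w_t^j)^2\Big\},\tag{8}$$

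where $D$ bounds the coordinates of points in $\mathcal W$.

*4) Precoder Update:* The server adds $q_t^j$ to a counter $Q^j$ for $j=0,\dots,d$. For $j\ge1$, a full counter doubles $c^j$. A full counter $Q^0$ ends the epoch. Announcing these decisions takes $d+1$ downlink bits.

For gradients below the threshold, $c^j$ doubles when their accumulated squares reach order $\theta\sqrt\lambda\,(c^j)^{3/2}$. The gain $(\lambda c^j)^{-1/2}$ therefore follows the inverse cube root of the accumulator.

**Algorithm 1** CRAG

> **Input:** $T,B,\kappa,D,\gamma,\Gamma$ and $\boldsymbol w_1\in\mathcal W$.
>
> Set $\boldsymbol v_0=\boldsymbol 0$, $k=0$, $\lambda=\lambda_0$, every $c^j=\lambda/T$, and every $Q^j=0$.
>
> **for** $t=1,\dots,T$ **do**
> 1. All clients transmit (6).
> 2. The server updates the model by (7) and (8).
> 3. Set $Q^j\leftarrow Q^j+q_t^j$ for $j=0,\dots,d$.
> 4. For each $j\ge1$ with $Q^j\ge2\theta$, set $c^j\leftarrow2c^j$ and $Q^j\leftarrow0$.
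> 5. If $Q^0\ge2b/A$, set $k\leftarrow k+1$ and $\lambda\leftarrow8\lambda$, then reset every $c^j$ to $\lambda/T$ and every counter to $0$.
> 6. If $k=L$, stop transmitting and keep the model fixed in the remaining rounds.
>
> **Output:** $\bar{\boldsymbol w}=\frac1T\sum_t\boldsymbol w_t$.

## 4. ANALYSIS

This section gives the guarantee of CRAG and then the lower bounds. We use two assumptions.

**Assumption 1.** *The losses are convex, and $\mathcal W\subseteq[-D,D]^d$ is compact and convex.*

**Assumption 2.** *There is a deterministic nonzero vector $\boldsymbol G\in[0,\infty)^d$, called the profile, such that $\frac1{NT}\sum_{t,n}\mathbb E(g_{t,n}^j)^2\le G_j^2$ for every $j$.*

Assumption 2 concerns only the gradients met during the run. It allows features that appear at few clients or in few rounds.

For $S\subseteq\{1,\dots,d\}$, let $\|\boldsymbol G_S\|_{2/3}=(\sum_{j\in S}G_j^{2/3})^{3/2}$, and define

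$$\Psi(\boldsymbol G,B)=\min_S\Big\{\frac{\|\boldsymbol G_S\|_{2/3}}{\sqrt B}+\|\boldsymbol G_{S^c}\|_1\Big\}.\tag{9}$$

The minimizing set consists of the coordinates worth transmitting. Since $B\ge1$ and $\|\cdot\|_{2/3}\ge\|\cdot\|_1$,

$$\|\boldsymbol G\|_1/\sqrt B\le\Psi(\boldsymbol G,B)\le\|\boldsymbol G\|_1.\tag{10}$$

**Lemma 1.** *Algorithm 1 satisfies (3) in every environment.*

*Proof.* See Appendix A.1. □

**Theorem 1.** *Let Assumptions 1 and 2 hold for the run of Algorithm 1, with $\gamma\le\|\boldsymbol G\|_1\le\Gamma$. There is an absolute constant $C$ such that, for every $N\ge1$,*

$$R_T\le C\sqrt\kappa\,L^2D\Big(\frac{\|\boldsymbol G\|_1}{\sqrt T}+\Psi(\boldsymbol G,\rho T)\Big).\tag{11}$$

*Proof.* See Appendix A.2. □

The first term is the guarantee of AdaGrad on a perfect link. Because $\|\boldsymbol G\|_{2/3}\le\sqrt d\,\|\boldsymbol G\|_1$, it dominates whenever $\rho\ge d$. Hence a constant signal-to-noise ratio per coordinate restores the noiseless guarantee for every profile, up to the factor $\sqrt\kappa L^2$.

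The next result shows that coding cannot remove the second term.

**Theorem 2.** *Let $\mathcal W=[-D,D]^d$ and $N\ge4$. For every profile $\boldsymbol G$, there is a random environment with fixed linear losses that satisfies Assumption 2 and has the following property. For every protocol that meets (3) in this environment, and every server output $\hat{\boldsymbol w}\in\mathcal W$,*

$$\mathbb E[f(\hat{\boldsymbol w})-f^*]\ge D\Big(\frac{\Psi(\boldsymbol G,\rho T)}{500\sqrt\kappa}-\frac{\|\boldsymbol G\|_1}{20N}\Big).\tag{12}$$

*Proof.* See Appendix A.3. □

The subtracted term is of the order of one client's contribution to the objective.

Consider the class of convex environments that satisfy Assumption 2 under every protocol. Let $R_T^*(\boldsymbol G)$ be the smallest worst-case regret over this class, among protocols that meet (3) throughout it. These protocols may know $\boldsymbol G$.

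**Corollary 1.** *Let $\mathcal W=[-D,D]^d$ and $N\ge\max\{4,\sqrt T\}$. There is an absolute constant $c>0$ such that, for all $d$, $\boldsymbol G$ and $\rho\ge1/T$,*

$$\frac c{\sqrt\kappa}\le\frac{R_T^*(\boldsymbol G)}{D\big(\|\boldsymbol G\|_1/\sqrt T+\Psi(\boldsymbol G,\rho T)\big)}\le3\sqrt\kappa.\tag{13}$$

*Thus CRAG is within a factor $O(\kappa L^2)$ of optimal for all profiles with $\gamma\le\|\boldsymbol G\|_1\le\Gamma$ simultaneously.*

*Proof.* See Appendix A.4. □

Finally, we ask where the adaptation has to take place. We consider two classes of protocols, each with an arbitrary server.

A protocol is *uncoded* if $\boldsymbol x_{t,n}=a_{t,n}\boldsymbol g_{t,n}$, with scalars $a_{t,n}$ chosen by the server from its past observations. This class includes the methods of [8, 9], together with server-directed scheduling and scalar power control.

A protocol is *open-loop* if $\boldsymbol x_{t,n}$ depends only on $\boldsymbol g_{1,n},\dots,\boldsymbol g_{t,n}$ and the protocol's randomness. This class includes signs, sparsification with local error accumulation, and normalization by a client's own AdaGrad or Adam statistics.

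**Theorem 3.** *Let $\mathcal W=[-D,D]^d$, $N\ge2$, and $G_1\ge\dots\ge G_d$.*

*(a) There is an environment with fixed linear losses and profile $\boldsymbol G$ in which every uncoded protocol that meets (3) has*

$$\mathbb E[f(\hat{\boldsymbol w})-f^*]\ge\frac D{32}\sum_{j=1}^d\min\Big\{G_j,\frac{\|\boldsymbol G\|_2}{\sqrt{\kappa B}}\Big\}.\tag{14}$$

*(b) Let $\beta=1/(3\sqrt{\kappa B})$ and $N\ge1/\beta$. Let $k<d$ be a positive integer with $k\le1/(3\beta)$ and $G_{k+1}^2\ge\beta G_1^2$. Suppose an open-loop protocol meets (3) in every environment with fixed linear losses whose profile is a permutation of $\boldsymbol G$. Then in one such environment*

$$\mathbb E[f(\hat{\boldsymbol w})-f^*]\ge DG_1\beta k/4.\tag{15}$$

*Proof.* See Appendix A.5. □

## 5. WORKED EXAMPLE

We evaluate the bounds on power-law profiles. The rates below follow from the theorems; no simulations are involved.

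### 5.1. Setup

Let the profile be an unknown permutation of $G_j=j^{-\alpha}$, with $\alpha>1$, and let $\mathcal W$ be the cube. Fix $\alpha$, $\rho$, $\kappa$ and $D$, and let $T$ grow. Assume that $d\ge B$, that $d$ and $\Gamma/\gamma$ are at most polynomial in $T$, and that $N\ge\max\{4,\sqrt T,3\sqrt{\kappa B}\}$. Since $\|\boldsymbol G\|_1=O(1)$, noiseless AdaGrad has error $O(T^{-1/2})$.

### 5.2. Performance evaluation

**Optimal rate:** Taking $S$ to be the $\lfloor B\rfloor$ largest coordinates gives $\Psi=\tilde O(B^{-\min\{\alpha-1,1/2\}})$. Conversely, any $S$ either contains or omits at least half of these coordinates, so $\Psi=\Omega(B^{1-\alpha})$. With (10) and (13), the optimal rate is

$$\tilde\Theta\big(T^{-\min\{\alpha-1,\,1/2\}}\big).$$

At fixed total power, the noiseless exponent is therefore attainable exactly when $\alpha\ge3/2$.

**Comparison of architectures:** In (14), order $B^{1/(2\alpha)}$ coordinates each contribute order $B^{-1/2}$. In (15), we may take $k=\lfloor\beta^{-1/(2\alpha)}\rfloor-1$ for large $T$. This gives the following worst-case errors.

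| Architecture | $\alpha\ge3/2$ | $\alpha=3/2$ |
|---|---|---|
| Uncoded gradients, any server | $\Omega(T^{-\frac12+\frac1{2\alpha}})$ | $\Omega(T^{-1/6})$ |
| Open-loop encoders, any server | $\Omega(T^{-\frac12+\frac1{4\alpha}})$ | $\Omega(T^{-1/3})$ |
| CRAG | $\tilde O(T^{-1/2})$ | $\tilde O(T^{-1/2})$ |

## 6. CONCLUSION

We determined the minimax AdaGrad-type regret of convex A-OTA FL on a cube, for $N\ge\max\{4,\sqrt T\}$, up to constants that depend on the fading. CRAG attains it up to logarithmic factors by precoding with the cube root of a network-wide accumulator. Neither server-side adaptation nor purely local adaptation can replace this feedback loop in general.

The results use an error-free downlink, a known horizon, known channel moments, and a power budget averaged over clients and rounds. We have not determined the optimal logarithmic factor, the rate with few clients, or the rate under per-round power limits.

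## A. APPENDIX

We write $\langle u\rangle=\frac1N\sum_nu_{t,n}$ for an average over clients, and we suppress indices when they are clear. The symbol $\lesssim$ hides absolute constants, and $\Psi=\Psi(\boldsymbol G,B)$.

### A.1. Proof of Lemma 1

Call round $t$ a *failure* if, for some $j\in\{0,\dots,d\}$ and $s\le t$, the receiver noise in $q_s^j+\dots+q_t^j$ exceeds $\theta$ in absolute value. A Gaussian tail bound and a union bound give

$$\mathbb P(\text{some failure})\le2(d+1)T^2e^{-2L}\le1/T.\tag{16}$$

Let $\tau$ be the first round that is a failure, ends epoch $L-1$, or equals $T$. In A.1 and A.2, sums over $t$ are restricted to $t\le\tau$ unless stated otherwise.

A quantity in round $t$ is *predictable* if it is determined by the environment and the channel in earlier rounds. The event $\{t\le\tau\}$, the price, the thresholds and the transmitted signals are predictable. For predictable $u_{t,n}\ge0$, independence and Jensen's inequality give

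$$\mathbb E\sum_t\langle hu\rangle=\mathbb E\sum_t\langle u\rangle,\qquad\mathbb E\sum_t\langle hu\rangle^2\le\kappa\,\mathbb E\sum_t\langle u^2\rangle.\tag{17}$$

The noiseless input to $Q^j$ is $\langle h\chi z^j\rangle$ for $j\ge1$, and the noiseless input to $Q^0$ is $\langle he\rangle/A$. Two facts follow from the definition of $\tau$.

- **(F1)** If a counter is below its limit after a round $t<\tau$, its noiseless input since the last reset is at most the limit plus $\theta$.
- **(F2)** If it reaches its limit in a round $t\le\tau$ that is not a failure, this input is at least the limit minus $\theta$.

We now bound the energy. Since $\theta\le b/A$, (F1) shows that the rounds of an epoch, other than its last round up to $\tau$, contribute at most $3b$ to $\sum_t\langle he\rangle$. In that last round we use $\langle he\rangle\le b+\langle he\rangle^2/b$.

Let $\mathcal E=\mathbb E\sum_t\langle e\rangle$, which is finite because $e\le A^2$. There are at most $L$ epochs, so (17) gives

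$$\mathcal E\le4bL+\frac{\kappa A^2}b\mathcal E\le4bL+\frac{\mathcal E}2,\qquad\text{hence}\qquad\mathcal E\le8bL.\tag{18}$$

Transmission continues after $\tau$ only if a failure occurred. By (16), those rounds add at most $A^2\le b/2$ to the expected sum of $\langle e\rangle$. Finally, (6) gives $\|\boldsymbol x\|_2^2\le3e$. The expected total energy, averaged over clients, is therefore at most $3(8bL+b/2)\le26bL=B$. □

### A.2. Proof of Theorem 1

Let $S$ attain the minimum in (9). Define

$$\varepsilon=\sqrt\kappa L^2\Big(\frac{\|\boldsymbol G\|_1}{\sqrt T}+\Psi\Big),\qquad\lambda_*=\frac{T\varepsilon}b,\qquad\omega_k=\frac{\lambda_k}{\lambda_*}=\frac{8^k\gamma}{T\varepsilon}\quad(0\le k\le L).$$

Then $\omega_0\le1$. Using $\|\boldsymbol G_S\|_{2/3}^2\le B\Psi^2$ and $L^4\Psi^2\le\varepsilon^2$, we have

$$L\sum_{j\in S}(\lambda_*T^2G_j^2)^{1/3}\le\big(26\,T^3\varepsilon L^4\Psi^2\big)^{1/3}\lesssim T\varepsilon.\tag{19}$$

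By (4) and (10), we also have

$$\frac{Lb}{A^2}\|\boldsymbol G\|_1^2=L\max\Big\{\frac{104\,TL^2}B,\,2\kappa\Big\}\|\boldsymbol G\|_1^2\lesssim T\varepsilon^2.\tag{20}$$

For each coordinate, set

$$V_j=\sum_t\langle(g^j)^2\rangle,\qquad\tilde V_j=\sum_t\langle h(g^j)^2\rangle,\qquad U_j=\Big(\sum_t\langle h|g^j|\rangle^2\Big)^{1/2}.$$

Assumption 2 and (17) give $\mathbb EV_j=\mathbb E\tilde V_j\le TG_j^2$ and $\mathbb EU_j^2\le\kappa TG_j^2$.

For $1\le k\le L$, let $E_k$ be the event that epoch $k-1$ ends in a round $t\le\tau$ that is not a failure. Let $E_0$ be the sure event, and put $p_k=\mathbb P(E_k)$. Let $I_k$ be the set of rounds $t\le\tau$ in epoch $k$. This set is empty outside $E_k$.

**Step 1: the cost of an epoch.** Define

$$F_k=\mathbb E\sum_{t\in I_k}\sum_j\Big\langle\chi\frac{(g^j)^2}{m^j}\Big\rangle=\lambda_k\,\mathbb E\sum_{t\in I_k}\langle\chi e\rangle.$$

We claim that

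$$F_k\lesssim T\varepsilon\Big[\sqrt{p_k}\big(\omega_k^{1/3}+1/L\big)+8^{-k}\Big].\tag{21}$$

For $j\notin S$, use $g^2/m\le|g|$ and Cauchy–Schwarz. Such a coordinate contributes at most $TG_j\sqrt{p_k}$, and their total is at most $T\Psi\sqrt{p_k}\le T\varepsilon\sqrt{p_k}/L$.

For $j\in S$, divide $I_k$ into *stages*, where stage $i\ge0$ consists of the rounds with $c^j=2^i\lambda_k/T$. In stages $i\ge L$, use $g^2/m\le g^2/c^j$. Summed over $j$, these stages contribute at most

$$\frac{T^2\|\boldsymbol G\|_2^2}{2^L\lambda_k}\le\frac{T^2b\,\Gamma}{2^L\gamma}\,8^{-k}\|\boldsymbol G\|_1\le8^{-k}T\varepsilon.$$

Membership in the first $L$ stages is predictable. By (17), we may therefore insert the factor $h$ into their contribution. We then bound the resulting sum on each sample path, in two parts.

First omit the last round of each stage. By (F1), the remaining rounds satisfy $\sum\langle h\chi z^j\rangle\le3\theta L$. Equation (5) gives the identity

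$$g^2/m=(\sqrt{\lambda_k}\,z)^{2/3}(g^2)^{1/3}.$$

Since $h\ge0$, Hölder's inequality bounds the sum of $\langle h\chi g^2/m\rangle$ over these rounds by $(3\theta L\sqrt{\lambda_k})^{2/3}\tilde V_j^{1/3}\mathbf 1_{E_k}$. A second application of Hölder's inequality bounds its expectation by

$$(3\theta L)^{2/3}(\lambda_kTG_j^2)^{1/3}p_k^{2/3}\lesssim\sqrt{p_k}\,\omega_k^{1/3}L(\lambda_*T^2G_j^2)^{1/3}.$$

By (19), the sum over $j\in S$ is $\lesssim T\varepsilon\sqrt{p_k}\,\omega_k^{1/3}$.

There are at most $L$ omitted rounds, and each contributes at most $\langle h|g^j|\rangle$. Their sum is at most $\sqrt L\,U_j\mathbf 1_{E_k}$. Taking expectations and summing over $j$ gives at most $\sqrt{\kappa LTp_k}\,\|\boldsymbol G\|_1\le T\varepsilon\sqrt{p_k}/L$. This proves (21).

**Step 2: the price does not overshoot.** On $E_{k+1}$, (F2) gives $\sum_{t\in I_k}\langle he\rangle\ge b$. Markov's inequality and (17) yield

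$$p_{k+1}\le\frac{F_k}{\lambda_kb}+\frac{A^2}b\,\mathbb E\sum_{t\in I_k}\langle1-\chi\rangle.$$

Since $\|\boldsymbol\phi\|_2^2\le\|\boldsymbol g\|_1/\lambda_k$, a client with $\chi=0$ has $\|\boldsymbol g\|_1>\lambda_kA^2$. Minkowski's inequality gives $\mathbb E\sum_t\langle\|\boldsymbol g\|_1^2\rangle\le T\|\boldsymbol G\|_1^2$. The last term above is thus at most

$$\frac{T\|\boldsymbol G\|_1^2}{\lambda_k^2A^2b}=\frac{b\|\boldsymbol G\|_1^2}{\omega_k^2A^2T\varepsilon^2}\lesssim\omega_k^{-2},$$

by (20). With (21) and $\lambda_kb=\omega_kT\varepsilon$, there is an absolute constant $C_0$ such that

$$p_{k+1}\le C_0\big(\sqrt{p_k}\,\omega_k^{-2/3}+\omega_k^{-1}\big)\qquad\text{whenever }\omega_k\ge1.$$

Choose $C_1\ge8$ with $8C_0(\sqrt{C_1}+1)\le C_1$. We show by induction that $p_k\le C_1/\omega_k$. This holds for $k=0$. If $\omega_k<1$, it holds for $k+1$ because $\omega_{k+1}<8$. If $\omega_k\ge1$, the last display gives $p_{k+1}\le C_0(\sqrt{C_1}+1)/\omega_k\le C_1/\omega_{k+1}$.

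Let $\Lambda$ be the price used in round $\tau$. Summing geometric series with $p_k\le\min\{1,C_1/\omega_k\}$, we obtain

$$\sum_{k<L}F_k\lesssim T\varepsilon,\qquad\mathbb E\Lambda^{2/3}\le\sum_{k<L}p_k\lambda_k^{2/3}\lesssim\lambda_*^{2/3}.\tag{22}$$

Moreover, $\varepsilon\le2\sqrt\kappa L^2\Gamma$ and $8^L\ge L^22^L$, so $\omega_L\ge T$ and $p_L\lesssim1/T$. Together with (16), this gives

$$\mathbb P(\tau<T)\lesssim1/T.\tag{23}$$

**Step 3: the bias.** Let $\tilde{\boldsymbol g}_t$ be the conditional mean of $\hat{\boldsymbol g}_t$ given the environment and the past. Then

$$\tilde g_t^j=\mathbf 1\{c^j>\lambda/T\}\,\big\langle\chi g^j\sqrt{c^j/m^j}\big\rangle.$$

A client's term equals $g^j$ unless $\chi=0$, or $|g^j|>c^j$, or $|g^j|\le c^j=\lambda/T$. Therefore

$$|\langle g^j\rangle-\tilde g_t^j|\le\langle(1-\chi)|g^j|\rangle+\Big\langle\chi\frac{(g^j)^2}{m^j}\Big\rangle+\big\langle|g^j|\mathbf 1\{|g^j|\le\lambda/T\}\big\rangle.$$

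We sum each term over $t$ and $j$ and take expectations.

For the first term, (18) gives $\mathbb E\sum_t\langle1-\chi\rangle\le8bL/A^2$. By Cauchy–Schwarz and (20), its total is at most $\sqrt{8TbL/A^2}\,\|\boldsymbol G\|_1\lesssim T\varepsilon$.

The second term totals $\sum_kF_k\lesssim T\varepsilon$.

For the third term, the coordinates outside $S$ contribute at most $T\Psi$. For $j\in S$, the sum over $t$ is at most $\min\{\Lambda,\sqrt{TV_j}\}\le(\Lambda TV_j)^{1/3}$. By Hölder's inequality and (22), its expectation is $\lesssim(\lambda_*T^2G_j^2)^{1/3}$. Applying (19), we conclude that

$$\mathbb E\sum_t\|\langle\boldsymbol g\rangle-\tilde{\boldsymbol g}_t\|_1\lesssim T\varepsilon.\tag{24}$$

**Step 4: the AdaGrad term.** Let $\boldsymbol w^*$ minimize $\sum_{t=1}^Tf_t$ over $\mathcal W$. We use the standard AdaGrad argument [6, 7]. With the convention $0/0=0$, the optimality condition for (8) gives

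$$\hat{\boldsymbol g}_t^\top(\boldsymbol w_t-\boldsymbol w^*)\le\sum_j\frac{\sqrt{v_t^j}}{4D}\big[(w_t^j-w^{*j})^2-(w_{t+1}^j-w^{*j})^2\big]+D\sum_j\frac{(\hat g_t^j)^2}{\sqrt{v_t^j}}.$$

Now sum over $t\le\tau$, using $|w_t^j-w^{*j}|\le2D$ and $\sum_t(\hat g_t^j)^2/\sqrt{v_t^j}\le2\sqrt{v_\tau^j}$. This yields

$$\sum_t\hat{\boldsymbol g}_t^\top(\boldsymbol w_t-\boldsymbol w^*)\le3D\sum_j\sqrt{v_\tau^j}.\tag{25}$$

Let $s_j=\max_{t\le\tau}s_t^j$. Let $\Xi_j$ be the Euclidean norm of the $T$ noise samples on the waveform that carries $\phi^j$. Since $s_t^j|\phi^j|\le|g^j|$,

$$\sqrt{v_\tau^j}\le U_j+s_j\Xi_j,\qquad\sum_j\mathbb EU_j\le\sqrt{\kappa T}\,\|\boldsymbol G\|_1\le T\varepsilon.$$

Suppose $s_t^j>0$ in a round $t\le\tau$ with threshold $c$. The preceding stage had threshold $c/2$ and the same price $\lambda$, and it ended before $\tau$. By (F2), the sum of $\langle h\chi z^j\rangle$ over that stage is at least $\theta$.

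Put $s'=\sqrt{\lambda c/2}=s_t^j/\sqrt2$. During that stage, (5) gives $z^j\le|g^j|/s'$ and $z^j\le\lambda(g^j)^2/s'^3$. Hence

$$s_j\le\sqrt2\min\Big\{\frac{\sqrt T\,U_j}\theta,\ \Big(\frac{\Lambda\tilde V_j}\theta\Big)^{1/3}\Big\}.$$

For $j\notin S$, the first bound and Cauchy–Schwarz give $\mathbb E[s_j\Xi_j]\lesssim\sqrt\kappa\,TG_j$. For $j\in S$, use the second bound and Hölder's inequality with exponents $2,3,6$. By (22),

$$\mathbb E[s_j\Xi_j]\lesssim\theta^{-1/3}(\mathbb E\Lambda^{2/3})^{1/2}(\mathbb E\tilde V_j)^{1/3}(\mathbb E\Xi_j^6)^{1/6}\lesssim(\lambda_*T^2G_j^2)^{1/3}.$$

With (19), these estimates show that the right side of (25) has expectation $\lesssim DT\varepsilon$.

**Step 5: assembly.** By convexity,

$$TR_T\le\mathbb E\sum_{t=1}^T\langle\boldsymbol g\rangle^\top(\boldsymbol w_t-\boldsymbol w^*).$$

By Cauchy–Schwarz and (23), the rounds after $\tau$ contribute at most $2DT\|\boldsymbol G\|_1\sqrt{\mathbb P(\tau<T)}\lesssim DT\varepsilon$.

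For $t\le\tau$, replacing $\langle\boldsymbol g\rangle$ by $\tilde{\boldsymbol g}_t$ costs $\lesssim DT\varepsilon$ by (24). Replacing $\tilde{\boldsymbol g}_t$ by $\hat{\boldsymbol g}_t$ does not change the expectation, since $\boldsymbol w_t-\boldsymbol w^*$ and $\{t\le\tau\}$ are predictable. Step 4 then gives $R_T\lesssim D\varepsilon$, which is (11). □

### A.3. Proof of Theorem 2

Half of the clients will hold random vectors, and the other half will nearly cancel their average. To find the sign of what remains, the server must estimate that average accurately.

**Step 1: the scales.** Let $M=\lfloor N/2\rfloor$ and $\Psi'=\Psi(\boldsymbol G,\kappa B)\ge\Psi/\sqrt\kappa$. Set

$$\zeta=\frac{\Psi'}{16\kappa B},\qquad\delta_j=\min\Big\{\frac12,\Big(\frac\zeta{G_j}\Big)^{1/3}\Big\},$$

with $\delta_j=1/2$ if $G_j=0$. For $S=\{j:\delta_j<1/2\}$, definition (9) implies that $\|\boldsymbol G_S\|_{2/3}\ge\sqrt{\kappa B}\,\Psi'/2$ or $\|\boldsymbol G_{S^c}\|_1\ge\Psi'/2$. In either case,

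$$\sum_jG_j\delta_j=\zeta^{1/3}\|\boldsymbol G_S\|_{2/3}^{2/3}+\tfrac12\|\boldsymbol G_{S^c}\|_1\ge\Psi'/4.$$

We use only the coordinates in $J=\{j:\delta_j\ge1/M\}$. They satisfy

$$\sum_{j\in J}G_j\delta_j\ge\frac{\Psi'}4-\frac{\|\boldsymbol G\|_1}M,\qquad G_j\delta_j\le\frac\zeta{\delta_j^2}.\tag{26}$$

**Step 2: the environment.** For $j\in J$ and $n\le M$, let $\Theta_j$, $W_{n,j}$ and $Z_j$ be independent standard Gaussians. Define

$$X_{n,j}=\Theta_j+W_{n,j},\qquad\bar X_j=\frac1M\sum_{n\le M}X_{n,j},\qquad K_j=\bar X_j+\delta_jZ_j.$$

Client $n\le M$ has the loss $\frac12\sum_{j\in J}G_jX_{n,j}w^j$. Each of the next $M$ clients has the loss $-\frac12\sum_{j\in J}G_jK_jw^j$. A remaining client, if any, has zero loss. Assumption 2 holds because $\mathbb EX_{n,j}^2$ and $\mathbb EK_j^2$ are at most $2$. The optimality gap is

$$f(\hat{\boldsymbol w})-f^*=\frac M{2N}\sum_{j\in J}G_j\delta_j\big(D|Z_j|-Z_j\hat w^j\big),\tag{27}$$

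and every summand is nonnegative.

Let $\mathcal Y$ consist of $\boldsymbol K$, all channel outputs and gains, and all of the protocol's randomness. The output $\hat{\boldsymbol w}$ is a function of $\mathcal Y$. Put $\hat X_j=\mathbb E[\bar X_j\mid\mathcal Y]$ and $\nu_j=\mathbb E(\bar X_j-\hat X_j)^2$. Call $j\in J$ *resolved* if $\nu_j<\delta_j^2/2$.

Since $K_j$ is part of $\mathcal Y$, we have $\mathbb E(\mathbb E[Z_j\mid\mathcal Y])^2=1-\nu_j/\delta_j^2$. Thus an unresolved coordinate satisfies

$$\mathbb E\big[D|Z_j|-Z_j\hat w^j\big]\ge D\big(\sqrt{2/\pi}-1/\sqrt2\big)\ge0.09D.\tag{28}$$

**Step 3: the information available.** Let $\boldsymbol X_{-n}$ denote the vectors of the first $M$ clients other than $n$. Condition on $\boldsymbol X_{-n}$, $\boldsymbol K$, the protocol's randomness, the past outputs and gains, and the current gains. Every transmitted signal except $\boldsymbol x_{t,n}$ is then known.

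An input $\boldsymbol u$ to a Gaussian channel with unit noise conveys at most $\frac12\mathbb E\|\boldsymbol u\|_2^2$ nats. Here the input is $h_{t,n}\boldsymbol x_{t,n}/N$, and $h_{t,n}$ is independent of $\boldsymbol x_{t,n}$. The chain rule gives

$$I(\boldsymbol X_n;\mathcal Y\mid\boldsymbol X_{-n},\boldsymbol K)\le\frac\kappa{2N^2}\sum_{t=1}^T\mathbb E\|\boldsymbol x_{t,n}\|_2^2.$$

Given $\boldsymbol X_{-n}$ and $\boldsymbol K$, the coordinates of $\boldsymbol X_n$ are independent. The left side is therefore at least $\sum_{j\in J}\iota_{n,j}$, where $\iota_{n,j}=I(X_{n,j};\mathcal Y\mid\boldsymbol X_{-n},\boldsymbol K)$. By (3),

$$\sum_{j\in J}\frac1M\sum_{n\le M}\iota_{n,j}\le\frac{\kappa B}{2NM}\le\frac{\kappa B}{4M^2}.\tag{29}$$

**Step 4: the information required.** Fix a resolved $j$. Given $\boldsymbol X_{-n}$, the variable $X_{n,j}$ is Gaussian with variance $1+1/M$. Adding $K_j$ reveals $X_{n,j}/M+\delta_jZ_j$. Its conditional variance then becomes $1/\pi_0$, where

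$$\pi_0=\frac M{M+1}+\frac1{M^2\delta_j^2}\le2.$$

Given $\mathcal Y$ as well, consider two estimates of $X_{n,j}$:

$$\frac1{M-1}\sum_{i\ne n}X_{i,j}\qquad\text{and}\qquad M\hat X_j-\sum_{i\ne n}X_{i,j}.$$

The first has mean square error $M/(M-1)$, and its errors sum to zero over $n$. The second has error $M(\bar X_j-\hat X_j)$, which does not depend on $n$ and has mean square below $2M^2\delta_j^2$. The product of the two errors therefore averages to zero over $n$.

It follows that a fixed convex combination of the two estimates has mean square error, averaged over $n$, at most $1/\pi_1$, where

$$\pi_1=\frac{M-1}M+\frac2{M^2\delta_j^2}.$$

Indeed, the second mean square error is $M^2\nu_j<M^2\delta_j^2/2$, and the best convex combination adds the reciprocals of the two mean square errors. Since $\delta_j\le1/2$,

$$\pi_1-\pi_0=\frac1{M^2\delta_j^2}-\frac1{M(M+1)}\ge\frac3{4M^2\delta_j^2}.$$

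The Gaussian maximum-entropy bound, Jensen's inequality and $M\delta_j\ge1$ now give

$$\frac1M\sum_{n\le M}\iota_{n,j}\ge\frac12\ln\frac{\pi_1}{\pi_0}\ge\frac12\ln\Big(1+\frac3{8M^2\delta_j^2}\Big)\ge\frac1{8M^2\delta_j^2}.\tag{30}$$

**Step 5: conclusion.** By (29) and (30), the resolved coordinates satisfy $\sum\delta_j^{-2}\le2\kappa B$. By (26), they contribute at most $2\kappa B\zeta=\Psi'/8$ to $\sum_{j\in J}G_j\delta_j$. Applying (27) and (28) to the other coordinates gives

$$\mathbb E[f(\hat{\boldsymbol w})-f^*]\ge0.09D\,\frac M{2N}\Big(\frac{\Psi'}8-\frac{\|\boldsymbol G\|_1}M\Big).$$

Since $M/N\ge2/5$, this implies (12). □

### A.4. Proof of Corollary 1

**Upper bound.** Let $S$ attain (9), with coordinates of size zero removed. For $j\in S$, the clients transmit $a_jg^j$, where

$$a_j^2=\frac{B\,G_j^{-4/3}}{T\sum_{i\in S}G_i^{2/3}}.$$

This meets (3). The server runs (8) with the unbiased estimates $\hat g^j=y^j/a_j$ for $j\in S$, and with $\hat g^j=0$ otherwise. By (25),

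$$TR_T\le3D\sum_{j\in S}\Big(\sqrt{\kappa T}\,G_j+\frac{\sqrt T}{a_j}\Big)+2DT\|\boldsymbol G_{S^c}\|_1\le3DT\Big(\frac{\sqrt\kappa\,\|\boldsymbol G\|_1}{\sqrt T}+\Psi\Big).$$

**Lower bound.** Give every client the loss $\sum_jG_j\epsilon_{t,j}w^j$ in round $t$, where the $\epsilon_{t,j}$ are independent uniform signs. Every protocol has expected loss zero. Khintchine's inequality $\mathbb E|\sum_t\epsilon_{t,j}|\ge\sqrt{T/2}$ gives the classical bound

$$R_T^*\ge D\|\boldsymbol G\|_1/\sqrt{2T}.$$

Next apply Theorem 2 to the average iterate. Since $N\ge\sqrt T$,

$$R_T^*\ge\frac{D\Psi}{500\sqrt\kappa}-\frac{D\|\boldsymbol G\|_1}{20\sqrt T}.$$

Averaging these two inequalities proves the lower bound in (13). The last statement follows from Lemma 1 and Theorem 1. □

### A.5. Proof of Theorem 3

Both parts use Assouad's argument. Suppose a coordinate of $f$ has slope $\epsilon\eta$, where $\eta\ge0$ and $\epsilon$ is a uniform sign. Suppose also that flipping $\epsilon$ changes the law of the server's observations by at most $1/2$ in Kullback–Leibler divergence, on average over the variables held fixed.

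By Pinsker's and Jensen's inequalities, the average total variation distance is then at most $1/2$. The coordinate therefore contributes at least $D\eta/2$ to the expected gap. On the cube, the gap is the sum of the nonnegative contributions of the coordinates.

**(a)** Choose numbers $o_n$ with $\sum_no_n=0$ and $1/2\le|o_n|\le1$. For example, use pairs $(1,-1)$, and one triple $(1,-\frac12,-\frac12)$ if $N$ is odd. With independent uniform signs $\epsilon_j$, give client $n$ the constant gradient

$$g_n^j=\frac{o_nG_j+\epsilon_j\delta_j}2,\qquad\delta_j=\frac18\min\Big\{G_j,\frac{\|\boldsymbol G\|_2}{\sqrt{\kappa B}}\Big\}.$$

Then $G_j/8\le|g_n^j|\le G_j$. So Assumption 2 holds, and (3) implies $\mathbb E\sum_{t=1}^T\langle a^2\rangle\le64B/\|\boldsymbol G\|_2^2$.

Given the past and the current gains, flipping $\epsilon_j$ shifts one coordinate of the mean of $\boldsymbol y_t$ by $\pm\delta_j\langle ha\rangle$. By the chain rule, the divergence averaged over the signs is

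$$\frac{\delta_j^2}2\,\mathbb E\sum_{t=1}^T\langle ha\rangle^2\le\frac{32\kappa B\delta_j^2}{\|\boldsymbol G\|_2^2}\le\frac12.$$

Coordinate $j$ of $f$ has slope $\epsilon_j\delta_j/2$. The expected gap is thus at least $\frac D4\sum_j\delta_j$, which is (14).

**(b)** Let $\Delta=\lfloor\beta N\rfloor\ge\beta N/2$. Choose disjoint groups of clients uniformly at random: $\mathcal N_1$ of size $\lceil N/2\rceil$, and $\mathcal N_2,\dots,\mathcal N_{k+1}$ of size $\Delta$ each. This is possible because $k\Delta\le N/3\le\lfloor N/2\rfloor$.

Independently, draw a uniform permutation $\pi$ of the coordinates and uniform signs $\epsilon_j$. Let $\boldsymbol u_i$ be the $i$-th standard basis vector. Clients in $\mathcal N_j$ have the constant gradient $\epsilon_jG_1\boldsymbol u_{\pi(j)}$, and the other clients have zero loss. Given $\pi$, Assumption 2 holds with the permuted profile, since $(\Delta/N)G_1^2\le G_j^2$ for $2\le j\le k+1$.

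Let $\mathcal E_n$ be client $n$'s expected total energy when its gradient is uniform on $\{\pm G_1\boldsymbol u_i\}_{i\le d}$. This is well defined because the protocol is open-loop. Each client belongs to $\mathcal N_1$ with probability at least $1/2$. Averaging (3) over $\pi$ therefore gives $\frac1N\sum_n\mathcal E_n\le2B$.

Fix $j\in\{2,\dots,k+1\}$, and condition on everything except $\epsilon_j$ and the receiver noise. Write $\boldsymbol x_{t,n}^\pm$ for the signals sent when $\epsilon_j=\pm1$. The two output laws are Gaussian. By Cauchy–Schwarz, their average divergence is

$$\frac1{2N^2}\,\mathbb E\sum_{t=1}^T\Big\|\sum_{n\in\mathcal N_j}h_{t,n}(\boldsymbol x_{t,n}^+-\boldsymbol x_{t,n}^-)\Big\|_2^2\le\frac{2\kappa\Delta^2}{N^2}\cdot\frac1N\sum_n\mathcal E_n\le4\kappa\beta^2B<\frac12.$$

Each of these $k$ coordinates has slope of magnitude $\Delta G_1/N\ge\beta G_1/2$. The expected gap, averaged over $\pi$, is therefore at least $DG_1\beta k/4$. Some permutation attains this bound, which proves (15). □
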